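\documentclass[12pt]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Phase response function models can converge to the wrong fractal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase response function (PRF) of order $n$ describes a kicked oscillator
through the phases of the last $n$ pulses. It thereby turns a planar
oscillator into an $n$-dimensional map. Here we ask whether the Lyapunov
exponents and the fractal dimension of this map approach the true ones as
$n\to\infty$. We consider planar oscillators whose memory is uniformly
contracting, nondegenerate and not too nonlinear. For a horseshoe under
periodic forcing, we prove that the trajectories converge exponentially, while
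the Hausdorff dimension tends to $t_u+\max(t_s,t_d)$. Here $t_u+t_s$ is the
true dimension, and $t_d$ solves Bowen's equation for the rate at which old
pulses are forgotten. Whenever this rate is slower than the true contraction,
all $n-1$ negative exponents converge to it. Similar results hold for Cantor
attractors under irregular forcing that relax at least as fast as the memory
fades. In Zaslavsky's kicked oscillator the discrepancy is unbounded: an
attractor of dimension below $1.3$ can have, in all PRF models of high enough
order, a dimension above any prescribed number.
\end{abstract}
\maketitle

Neurons, pacemaker cells and lasers are often driven by short pulses, and it is
customary to describe such an oscillator by its phase alone \cite{Winfree}. If
the oscillator has time to relax between the pulses, the phase response curve
reduces it to a map of the circle. For strong or frequent pulses, Klinshov,
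Yanchuk, Stephan and Nekorkin \cite{KYSN} introduced the phase response
function (PRF) $Z_n$, which expresses the phase shift through the arrival
phases of the last $n$ pulses. They argued that older pulses are forgotten
exponentially fast, and showed numerically that a larger $n$ gives better
trajectories and bifurcation diagrams.

A model that remembers $n$ phases is an $n$-dimensional dynamical system, even
if the oscillator is planar. It has $n$ Lyapunov exponents instead of two, and
it has room for invariant sets of dimension up to $n$. Do its exponents and its
dimension approach those of the oscillator as $n\to\infty$?

In this work we show that they need not, and we compute the limits. We treat
uniformly hyperbolic responses of planar oscillators, under the conditions
(M1)--(M3) on the memory stated below. The answer is governed by the
\emph{memory exponent} $\chi$, the rate of convergence of two copies of the
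oscillator that are stimulated at the same \emph{phases}. In general $\chi$ is
not among the Lyapunov exponents, which compare copies stimulated at the same
\emph{times}. We prove that, up to an error $O(1/n)$, the model cannot contract
any direction faster than at the rate $\chi$. Faster contraction in the
oscillator is lost, and the invariant set becomes thicker.

Corrections to the phase response caused by earlier pulses were also studied in
\cite{KBP}, and phase-amplitude descriptions in \cite{GH,Wedgwood,WE}. The
results closest to ours come from other areas. The quantity $\chi$ is a
conditional exponent in the sense of \cite{PC}. Badii \emph{et al.}\
\cite{Badii} found that a slow recursive filter raises the dimension of a
chaotic signal, whereas a generic filter with finite memory preserves it
\cite{BHM}. Hart \cite{Hart} argued, from simulations and the Kaplan--Yorke
formula, that a reservoir computer misses the exponents lying below its own
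conditional exponent and then overestimates the dimension. Spurious exponents
of a different origin occur in delay reconstructions \cite{STY}. The linear
mechanism behind our results is familiar from the zeros of truncated power
series \cite{Jentzsch} and from the spectra of systems with long delay
\cite{LWY}. Finally, the dimension of a horseshoe varies continuously with the
map on a surface \cite{MM}, but not always in higher dimensions \cite{BDV}.

Unlike a recursive filter or a reservoir, the PRF brings no relaxation rate of
its own. With unlimited memory it is exact. The effect is created by the
truncation alone, yet it persists as the truncation error tends to zero. We
prove it for nonlinear dynamics and for the Hausdorff dimension itself, without
the Kaplan--Yorke conjecture.

We first recall the PRF and list the assumptions. Next we state the results and
explain their mechanism. We end with two examples. All proofs are given in the
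Supplementary materials.

As in \cite{KYSN}, consider a planar oscillator in phase-amplitude coordinates.
Taking its period as the unit of time, we have
\begin{equation}
\dot\varphi=1,\qquad \dot\rho=\rho\ln\mu,\qquad 0<\mu<1 .
\end{equation}
A pulse acts as a $C^2$ diffeomorphism $(\varphi,\rho)\mapsto(\varphi+P,R)$ of
the cylinder, where $P(\varphi,\rho)$ and $R(\varphi,\rho)$ have period one in
$\varphi$. The pulse need not be weak. A pulse followed by a pause $\tau$ gives
the map
\begin{equation}
S_\tau(\varphi,\rho)=\bigl(\varphi+P(\varphi,\rho)+\tau,\;
R(\varphi,\rho)\mu^{\tau}\bigr).
\end{equation}
Let $(\varphi_k,\rho_k)$ be the state just before the $k$-th pulse, with the
phase lifted to $\R$. Eliminating the pause, we find
\begin{equation}
\rho_{k+1}=Q(\varphi_k,\rho_k)\,\mu^{\varphi_{k+1}-\varphi_k},
\qquad Q=R\mu^{-P}.\label{eq:amp}
\end{equation}
The PRF is the shift caused by the last of $n$ pulses applied to an oscillator
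that starts on its cycle. Thus
$Z_n(\varphi_1,\dots,\varphi_n)=P(\varphi_n,\rho_n)$, where $\rho_n$ is computed
from (\ref{eq:amp}) with $\rho_1=0$. For pauses $\tau_k$, the \emph{model of
order $n$} is
\begin{equation}
\varphi_{k+1}=\varphi_k+\tau_k+Z_n(\varphi_{k-n+1},\dots,\varphi_k).
\label{eq:model}
\end{equation}
Its state is the window $(\varphi_{k-n+1},\dots,\varphi_k)$, taken modulo a
common integer shift.

In the variables $x=\delta\varphi$ and $y=\delta\rho-\rho\ln\mu\,\delta\varphi$,
small perturbations of the oscillator obey
\begin{equation}
x_{k+1}=ax_k+by_k,\qquad y_{k+1}=cx_k+dy_k ,\label{eq:lin}
\end{equation}
the second equation being the linearization of (\ref{eq:amp}). The coefficients
are the following functions of
$(\varphi,\varphi',\rho)=(\varphi_k,\varphi_{k+1},\rho_k)$:
\begin{equation}
\begin{aligned}
a&=1+P_\varphi+\rho P_\rho\ln\mu, & b&=P_\rho,\\
c&=\mu^{\varphi'-\varphi}\bigl[Q_\varphi+(\rho Q_\rho-Q)\ln\mu\bigr],\quad &
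d&=\mu^{\varphi'-\varphi}Q_\rho .
\end{aligned}\label{eq:abcd}
\end{equation}
When the phases are prescribed, $x_k=0$, each pulse multiplies an amplitude
error by $d$. We call $d$ the \emph{memory multiplier}.

We study families of responses labelled by sequences $\ii=(i_k)_{k\in\mathbb Z}$
of $N\ge2$ symbols. Let $\Sigma$ be the space of all such sequences and $\sigma$
the shift. Each symbol $i$ has a pause $\tau(i)$, and $X$ is a continuous map
from $\Sigma$ to the cylinder with $X(\sigma\ii)=S_{\tau(i_0)}X(\ii)$. Put
\[
\Lambda=X(\Sigma),\qquad X_k=X(\sigma^k\ii)=(\varphi_k,\rho_k),\qquad
\tau_k=\tau(i_k),\qquad A_k=DS_{\tau_k}(X_k),
\]
and $A_{j,k}=A_{k-1}\cdots A_j$. For a function $g$ on $\Sigma$, such as $d$, we
write $g_{j,k}=\prod_{j\le r<k}|g(\sigma^r\ii)|$. We consider two situations.
\begin{enumerate}
\item[(I)] \emph{A horseshoe under periodic forcing.} All pauses are equal, $X$
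is one-to-one, and $\Lambda$ is a hyperbolic set with stable and unstable lines
$E^s$, $E^u$. The factors by which $A_0$ stretches these lines are denoted by
$s$ and $u$.
\item[(II)] \emph{An attractor under irregular forcing.} We have
$X(\ii)=X(\ii')$ exactly when $i_k=i'_k$ for all $k<0$. The response relaxes at
least as fast as the memory fades: $\|A_{0,k}\|\le Cd_{0,k}$ for all $\ii$ and
$k\ge0$.
\end{enumerate}

Let $U$ be a neighborhood of the set of pairs $(\varphi_k,\varphi_{k+1})$ in
these responses, invariant under common integer shifts and compact modulo them.
Let $J\ni0$ be a compact interval whose interior contains all the amplitudes
$\rho_k$. We assume that $U$, $J$ and $\theta<1$ can be chosen so that on
$U\times J$:
\begin{enumerate}
\item[(M1)] the map (\ref{eq:amp}) takes values in $J$, the pause
$\varphi'-\varphi-P$ is positive, and $|d|\le\theta$;
\item[(M2)] $b$, $c$ and $d$ do not vanish;
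\item[(M3)] $|\partial_\rho\ln|c||$ and $|\partial_\rho\ln|d||$ are at most
$(1-\theta)^2/(3|J|)$.
\end{enumerate}
Condition (M1) says that the PRF can be measured and that the memory fades.
Condition (M2) says that an old pulse does affect later phase shifts. Condition
(M3) limits the nonlinearity in the amplitude. For the leading-order amplitude
map of \cite{KYSN}, where $Q=\rho+\varepsilon G(\varphi)$, both derivatives in
(M3) are zero.

Theorems 1--3 assume (M1)--(M3) and either (I) or (II). The first of them
confirms that the PRF reproduces trajectories.

\begin{theorem}
There are $\delta_0,C>0$ such that, for all large $n$ and every $\ii$, the model
(\ref{eq:model}) has exactly one solution $\tilde\varphi_k$ with
$\sup_k|\tilde\varphi_k-\varphi_k|\le\delta_0$. It satisfies
$|\tilde\varphi_k-\varphi_k|\le C\theta^n$ for all $k$. The window
$Y(\ii)=(\tilde\varphi_{-n+1},\dots,\tilde\varphi_0)$ is continuous in $\ii$,
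and $Y(\ii)=Y(\ii')$ if and only if $X(\ii)=X(\ii')$.
\end{theorem}

Thus $\Lambda_n=Y(\Sigma)$ is a topological copy of $\Lambda$ with the same
symbolic dynamics. Fix an ergodic shift-invariant probability measure $\nu$ on
$\Sigma$. Let $\lambda_1\ge\lambda_2$ be the Lyapunov exponents of the
oscillator per pulse, and let $\lambda^{(n)}_1\ge\dots\ge\lambda^{(n)}_n$ be
those of the model on $\Lambda_n$. The memory exponent is
$\chi=\int\ln|d|\,d\nu$.

\begin{theorem}
For large $n$ and $1\le j\le n$,
\begin{equation}
\chi-C/n\le\lambda_j^{(n)}\le\chi+C/j .\label{eq:band}
\end{equation}
In case (I), $\lambda_1^{(n)}\to\lambda_1$ and
$\limsup\lambda_2^{(n)}\le\max(\lambda_2,\chi)$. In particular, if
$\chi\ge\lambda_2$, then $\lambda^{(n)}_2,\dots,\lambda^{(n)}_n$ all converge to
$\chi$. In case (II), all $n$ exponents converge to $\chi$.
\end{theorem}

To describe the dimension, let $g$ be a nonvanishing H\"older function on
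$\Sigma$ whose products $g_{0,k}$ decay exponentially and uniformly. Denote by
$t(g)$ the root of Bowen's equation
\begin{equation}
\lim_{k\to\infty}\frac1k\ln\sum_{i_0,\dots,i_{k-1}}\sup\,(g_{0,k})^t=0,
\label{eq:bowen}
\end{equation}
where the supremum is over the remaining symbols. For constant $g$ it equals
$\ln N/|\ln|g||$. Put $t_d=t(d)$ and, in case (I), $t_s=t(s)$ and $t_u=t(1/u)$.
The Hausdorff dimension of the horseshoe is $\dim\Lambda=t_u+t_s$ \cite{MM}.

\begin{theorem}
In case (I),
\begin{equation}
\lim_{n\to\infty}\dim\Lambda_n=t_u+\max(t_s,t_d),\label{eq:main}
\end{equation}
so the dimension converges to the true value if and only if $t_d\le t_s$. In
case (II), $\lim\dim\Lambda_n=t_d$. The upper and lower box dimensions have the
same limits.
\end{theorem}

The excess is not caused by viewing the dynamics in a larger space. The windows
of the \emph{true} phases form finitely many Lipschitz images of $\Lambda$, so
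their dimension is at most $\dim\Lambda$ for every $n$.

The qualitative explanation is an echo. A perturbation of the model first
relaxes almost as it does in the oscillator. After $n$ pulses it leaves the
window, and its contribution to the amplitude, of relative size $e^{n\chi}$, is
abruptly discarded. This acts as a new perturbation, which returns $n$ pulses
later with size $e^{2n\chi}$, and so on. A larger $n$ makes the echo weaker and
later in the same proportion, so the decay rate per pulse remains $\chi$.

The echo can be seen explicitly at a locked state lying on the cycle. There the
coefficients (\ref{eq:abcd}) are constant, and the model linearizes to
$x_{k+1}=ax_k+bc\sum_{j=1}^{n-1}d^{\,j-1}x_{k-j}$. Its multipliers are the roots
of
\begin{equation}
z^{n-1}\bigl[(z-a)(z-d)-bc\bigr]=-bc\,d^{\,n-1},\label{eq:char}
\end{equation}
with one root $z=d$ removed. The bracket vanishes at the true multipliers. Those
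outside the circle $|z|=|d|$ are recovered as $n\to\infty$, and all other roots
approach this circle, as in Jentzsch's theorem \cite{Jentzsch}. The main task in
the nonlinear case is to show that the echoes cannot cancel.

As an example, consider Zaslavsky's oscillator \cite{Zaslavsky}, a standard
model of shear-induced chaos \cite{LY}:
\begin{equation}
\dot\psi=1-\rho\ln\mu,\qquad\dot\rho=\rho\ln\mu,\qquad
\text{pulse: }\ \rho\mapsto\rho+\frac{q}{2\pi}\sin2\pi\psi .\label{eq:zas}
\end{equation}
Its phase is $\varphi=\psi+\rho$.

\begin{theorem}
(a) Let $3-2\sqrt2<\mu<1/3$, $q=-(1+\mu)/(1-\mu)$ and $d_*=2\mu/(1-\mu)$. Let
each pause be $1$ or $1+\epsilon$. For small $\epsilon>0$, the system
(\ref{eq:zas}) has an attractor of type (II) satisfying (M1)--(M3). As
$\epsilon\to0$,
\[
\lambda_{1,2}\to\tfrac12\ln\mu,\qquad\chi\to\ln d_*,\qquad
\dim\Lambda\to\frac{2\ln2}{|\ln\mu|},\qquad
\lim_{n\to\infty}\dim\Lambda_n\to\frac{\ln2}{|\ln d_*|}.
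\]
(b) Fix $0<d_*<1$. Let $q=\tau$ be a large integer and $\mu^\tau=d_*/q$. Then
(\ref{eq:zas}) has a horseshoe of type (I) satisfying (M1)--(M3). As
$q\to\infty$,
\[
\dim\Lambda\to0,\qquad\lim_{n\to\infty}\dim\Lambda_n\to\frac{\ln2}{|\ln d_*|}.
\]
\end{theorem}

Part (a) involves no chaos: the oscillator is stably entrained by a slightly
irregular train. For $\mu=0.3$ and small $\epsilon$, its exponents are close to
$-0.60$ and its attractor has dimension close to $1.15$. In all models of
sufficiently high order, the exponents are close to $-0.15$ and the dimension is
close to $4.50$. As $\mu$ increases to $1/3$, the true dimension stays below
$1.3$ and the limiting dimension of the models grows without bound.

Beyond this value the model fails altogether. For $1/3<\mu<1$, the same formula
for $q$ and $\epsilon=0$, the locked state $\varphi=\rho=0$ is still stable, with
multipliers $\pm i\sqrt\mu$. But now $d>1$, so that (M1) is violated, and this
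state is unstable in the model of \emph{every} order (Supplementary
Sec.~\ref{sec:zas}).

In conclusion, under (M1)--(M3) the PRF reproduces the trajectories, the
symbolic dynamics and the positive exponent of the responses considered here.
The negative exponents and the dimension have a limit of resolution, set by the
memory multiplier, which no increase of $n$ removes. The extra structure lies
within $O(\theta^n)$ of the true phases, so it is hard to see in a plot, but it
enters the Lyapunov spectrum at order one. We have not treated oscillators with
several amplitudes or nonuniformly hyperbolic attractors, and we do not know
whether (M3) can be dropped.

\part*{Supplementary materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Constants $C$ do not depend on $n$, $\ii$ or time. Constants $C_n$ may depend on
$n$. Both may depend on the auxiliary parameters $L$, $\eta$ and $\delta$, which
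are fixed in this order before $n$ is taken large; a constant multiplying
$\delta$ does not depend on $\delta$. Tildes refer to the model, and primes to a
second sequence $\ii'$. The lifts of two nearby trajectories are chosen nearby.
Windows carry the maximum norm.

By hyperbolicity, $X$, $d$, $s$ and $u$ are H\"older functions on $\Sigma$
\cite{KH}. By compactness, in both cases there is $\delta_*>0$ such that
\begin{equation}
|X_k-X'_k|\le\delta_*\quad\Longrightarrow\quad i_{k-1}=i'_{k-1}.\label{eq:sep}
\end{equation}

\section{The model as an oscillator with mistimed pulses}

Let $l=k-n+1$, and take phases $\tilde\varphi_l,\dots,\tilde\varphi_k$ whose
consecutive pairs lie in $U$. For $r\in J$, let $r_j$ solve (\ref{eq:amp}) with
these phases and $r_l=r$. Put $f(r)=P(\tilde\varphi_k,r_k)$, so that $f(0)=Z_n$,
and define
\[
\Delta_k=\Delta(\tilde\varphi_l,\dots,\tilde\varphi_k,\tilde\rho_l)
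=f(0)-f(\tilde\rho_l).
\]
Equation (\ref{eq:amp}) holds for any pause. Hence a sequence
$\tilde X_k=(\tilde\varphi_k,\tilde\rho_k)$, with pairs in $U$ and amplitudes in
$J$, satisfies (\ref{eq:amp}) and (\ref{eq:model}) if and only if
\begin{equation}
\tilde X_{k+1}=S_{\tau_k+\Delta_k}(\tilde X_k).\label{eq:jit}
\end{equation}
The model is therefore the true oscillator with timing errors $\Delta_k$.

\begin{lemma}\label{lem:jit}
The function $\Delta_k$ and each of its first partial derivatives are bounded by
$C\theta^n$. If $\delta$ is small, $l\le j_0\le k$, and
$|\tilde\varphi_j-\varphi_j|\le\delta$ for $j_0\le j\le k$, then they are bounded
by $C\theta^{j_0-l}e^{C\delta n}d_{j_0,k}$.
\end{lemma}

\begin{proof}
We have $\Delta_k=-\int_0^{\tilde\rho_l}\partial_rf\,dr$, where
\[
\partial_rf=b(\tilde\varphi_k,r_k)\prod_{j=l}^{k-1}
d(\tilde\varphi_j,\tilde\varphi_{j+1},r_j).
\]
By (M1), $|\partial r_j/\partial\tilde\varphi_i|\le C\theta^{j-i}$ for $i\le j$,
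and this derivative is zero for $i>j$. With (M2), it follows that each
derivative $\partial\ln|\partial_rf|/\partial\tilde\varphi_i$ is bounded by $C$.
So it suffices to bound $|\partial_rf|$ for all $r\in J$. Each factor $d$ is at
most $\theta$ in modulus, which gives the first claim. Under the additional
assumption, $|r_j-\rho_j|\le|J|\theta^{j-j_0}+C\delta$ for $j\ge j_0$. The
factors with $j\ge j_0$ then have a product of modulus at most
$Ce^{C\delta n}d_{j_0,k}$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
With $\tilde X_k=X_k+v_k$, equation (\ref{eq:jit}) takes the form
$v_{k+1}-A_kv_k=\mathcal N_k(v)$. By hyperbolicity, the left side has a bounded
inverse on bounded two-sided sequences, uniformly in $\ii$. By
Lemma~\ref{lem:jit}, $\|\mathcal N(0)\|_\infty\le C\theta^n$, and the Lipschitz
constant of $\mathcal N$ on the ball $\|v\|_\infty\le\delta$ is at most
$C(\delta+n\theta^n)$. For small $\delta$ and large $n$, the contraction
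principle gives a unique solution in this ball, and
\begin{equation}
|\tilde X_k-X_k|\le C\theta^n .\label{eq:close}
\end{equation}
Any phase sequence within $\delta_0$ of $(\varphi_k)$ determines a unique
two-sided solution of (\ref{eq:amp}) in $J$, which lies within $C\delta_0$ of
$(\rho_k)$. This gives the stated uniqueness. Continuity in $\ii$ follows from
uniqueness by passing to pointwise limits. In case (II) the inverse operator
involves only earlier times, so $Y(\ii)$ depends only on the past symbols. Thus
$X(\ii)=X(\ii')$ implies $Y(\ii)=Y(\ii')$ in both cases.

Conversely, let $\tilde\varphi_k=\tilde\varphi'_k$ for $-n<k\le0$. We claim that
$|X_k-X'_k|\le C\theta^n$ for all these $k$. For $k=0$ this follows from (M1)
and (\ref{eq:close}). If it holds at $k+1$, then $\tau_k=\tau'_k$ by
(\ref{eq:sep}). Since $P(X_k)=\varphi_{k+1}-\varphi_k-\tau_k$, estimate
(\ref{eq:close}) gives $|P(X_k)-P(X'_k)|\le C\theta^n$. As $b\ne0$ on $J$, the
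claim holds at $k$. The constant does not grow along the induction, because the
previous step is used only to identify the pause.

Now (\ref{eq:sep}) gives $\tau_{-n}=\tau'_{-n}$. Applying $S^{-1}_{\tau_{-n}}$
and (\ref{eq:close}), we get
$|\tilde\varphi_{-n}-\tilde\varphi'_{-n}|\le C\theta^n$. Both numbers solve the
same equation (\ref{eq:model}) at $k=-1$, where they appear as the first
argument of $Z_n$. By (\ref{eq:lin}),
\begin{equation}
\partial Z_n/\partial\varphi_1=b\,\underbrace{d\cdots d}_{n-2}\,c\ne0,
\label{eq:det}
\end{equation}
with the factors evaluated along the train that starts on the cycle. Hence
$\tilde\varphi_{-n}=\tilde\varphi'_{-n}$. By induction the windows agree at all
negative times. In case (I) they also agree at all positive times. At all these
times $|X_k-X'_k|\le C\theta^n$, and (\ref{eq:sep}) yields $X(\ii)=X(\ii')$.
\end{proof}

\section{The comparison of two trajectories}

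We use the Lyapunov--Perron method with weights. Let $(E^-,E^+)$ be one of the
splittings $(E^s,E^u)$, $(\R^2,0)$, $(0,\R^2)$, and let $v^\pm$ be the
components of a vector $v$. Fix $K,\gamma>0$. We call a positive sequence
$w_0,\dots,w_M$ a \emph{weight} along $\ii$ if, for $0\le j\le k\le M$,
\begin{equation}
d_{j,k},\ \|A_{j,k}|_{E^-}\|\le Ke^{-\gamma(k-j)}\frac{w_k}{w_j},\qquad
\|(A_{j,k}|_{E^+})^{-1}\|\le Ke^{-\gamma(k-j)}\frac{w_j}{w_k}.\label{eq:weight}
\end{equation}
The first inequality implies $w_k\le Cw_{k+1}$. A positive linear combination of
weights with the same splitting is again a weight.

\begin{lemma}\label{lem:comp}
There are $\delta>0$, $C$ and a sequence $\kappa_n\to0$, depending on the weight
only through $K$ and $\gamma$, such that the following holds for large $n$. Let
two solutions of (\ref{eq:jit}) have the pauses $\tau(i_k)$ for $0\le k<M$ and
stay within $\delta$ of $X_k$ for $0\le k\le M$. Let $v_k$ be their difference,
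and put
\[
\M=\max_{0\le k\le M}\frac{|v_k|}{w_k},\qquad
B=\max_{0\le k<\min(n,M)}\frac{|\Delta'_k-\Delta_k|}{w_k}.
\]
Then $B\le\kappa_n/w_0$, and
\begin{gather}
|\Delta'_k-\Delta_k|\le\kappa_n\M w_k\qquad(n\le k<M),\label{eq:late}\\
\M\le C\Bigl(\frac{|v_0^-|}{w_0}+\frac{|v_M^+|}{w_M}+B\Bigr).\label{eq:max}
\end{gather}
Estimates (\ref{eq:late}) and (\ref{eq:max}) also hold for solutions of
(\ref{eq:jit}) linearized along $\tilde X(\ii)$, with the variation of
$\Delta_k$ in place of $\Delta'_k-\Delta_k$.
\end{lemma}

\begin{proof}
Let $\gamma'=\min(\gamma,|\ln\theta|)$. For $k\ge n$, apply Lemma~\ref{lem:jit}
with $j_0=l$ on the segment joining the two solutions. Since
$d_{l,k}\le\theta^{j-l}d_{j,k}$, we obtain
\[
|\Delta'_k-\Delta_k|\le Ce^{C\delta n}\M\sum_{j=l}^k\theta^{j-l}d_{j,k}w_j
\le Cn\,e^{(C\delta-\gamma')n}\M w_k .
\]
For $k<n$, the same lemma with $j_0=0$ bounds both $|\Delta_k|$ and
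$|\Delta'_k|$ by
\[
C\theta^{n-1-k}e^{C\delta n}d_{0,k}\le Ce^{(C\delta-\gamma')n}w_k/w_0 .
\]
For small $\delta$ this proves (\ref{eq:late}) and the bound on $B$.
Consequently the remainder $F_k=v_{k+1}-A_kv_k$ satisfies
\[
|F_k|\le C\bigl[(\delta+\theta^n+\kappa_n)\M+B\bigr]w_{k+1}.
\]
Variation of constants gives
\[
v_k^-=A_{0,k}v_0^-+\sum_{0\le j<k}A_{j+1,k}F_j^-,\qquad
v_k^+=A_{k,M}^{-1}v_M^+-\sum_{k\le j<M}A_{k,j+1}^{-1}F_j^+ .
\]
Divide by $w_k$ and sum the geometric series in (\ref{eq:weight}). For small
$\delta$ and large $n$, the term containing $\M$ is at most $\M/2$, which proves
(\ref{eq:max}). The linearized case is identical.
\end{proof}

We now list the weights to be used. In case (I), take a large integer $L$ and
define the H\"older function
\[
g=\max(s_{0,L},d_{0,L})^{1/L}<1 .
\]
The product $\prod_{j\le r<k}(s_{r,r+L})^{1/L}$ differs from $s_{j,k}$ by a
bounded factor, and likewise for $d$. Hence $s_{j,k},d_{j,k}\le Cg_{j,k}$. For
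small $\eta>0$, the following are therefore weights, with $\gamma=\eta$ and with
$K$ independent of $\ii$ and $M$:
\begin{equation}
g_{0,k}e^{\eta k}\ \text{ and }\ u_{0,k}e^{-\eta k}\ \text{ for }(E^s,E^u);
\qquad u_{0,k}e^{\eta k}\ \text{ for }(\R^2,0).\label{eq:list}
\end{equation}
In case (II) we put $g=|d|$. Then $g_{0,k}e^{\eta k}$ is a weight for
$(\R^2,0)$.

In case (I) we have
\begin{equation}
\lim_{L\to\infty}\int\ln g\,d\nu=\max(\lambda_2,\chi),\qquad
\limsup_{L\to\infty}t(g)\le\max(t_s,t_d).\label{eq:gL}
\end{equation}
The first relation is the ergodic theorem. For the second, recall that the left
side of (\ref{eq:bowen}) is the pressure of $t\ln|g|$. It is strictly decreasing
in $t$, and it equals the supremum, over invariant measures, of the entropy plus
the integral of $t\ln|g|$ \cite{Bowen}. The entropy is at most $1/L$ times the
entropy of the partition into words of length $L$. By Jensen's inequality, the
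pressure is thus at most
\[
\frac1L\ln\sum_{i_0,\dots,i_{L-1}}
\bigl[\sup(s_{0,L})^t+\sup(d_{0,L})^t\bigr].
\]
For $t>\max(t_s,t_d)$ the sum tends to zero, so $t(g)<t$ for large $L$.

\section{The echo of the forgotten pulse}

Let $T_{j,k}$ be the derivative of the model from time $j$ to time $k$ along the
trajectory $\ii$. By (\ref{eq:det}), it is invertible. The next lemma is the
only place where (M3) is used.

\begin{lemma}\label{lem:echo}
For large $n$ and $j\le k$, we have
$\|T_{j,k}^{-1}\|\le C_n\,e^{C(k-j)/n}/d_{j,k}$.
\end{lemma}

\begin{proof}
Keep the phases $\tilde\varphi_j$ fixed. Let $\tilde c_j,\tilde d_j$ be the
coefficients (\ref{eq:abcd}) at the amplitudes $\tilde\rho_j$. Let $r^l_j$,
$j\ge l$, solve (\ref{eq:amp}) with $r^l_l=0$, and mark the coefficients at
$r^l_j$ by a superscript $l$. For a solution $(x_j)$ of the linearized model,
put
\[
y_k^l=\sum_{j=l}^{k-1}d^l_{k-1}\cdots d^l_{j+1}c^l_j\,x_j .
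\]
The linearized model reads $x_{k+1}=a_k^lx_k+b_k^ly_k^l$ with $l=k-n+1$. Use it
at the times $l+n-1$ and $l+n$, together with
$y^l_{k+1}=c^l_kx_k+d^l_ky^l_k$. Since $b$ is bounded away from zero,
\begin{equation}
|y^l_{l+n}|+|y^{l+1}_{l+n}|\le C\max_{|i|\le1}|x_{l+n+i}| .\label{eq:recent}
\end{equation}

The difference of these two sums isolates the oldest variable $x_l$. To see
this, choose $\Pi_j\ne0$ with $\Pi_{j+1}=\tilde d_j\Pi_j$, and put
$z_j=\tilde c_jx_j/\Pi_{j+1}$. For $k=l+n$ and $m\in\{l,l+1\}$,
\[
\frac{y^m_k}{\Pi_k}=\sum_{j=m}^{k-1}e^{\beta_j^m}z_j,\qquad
\beta_j^m=\ln\frac{c_j^m}{\tilde c_j}
+\sum_{i=j+1}^{k-1}\ln\frac{d_i^m}{\tilde d_i}.
\]
The ratios are positive by (M2). By (M1),
$|r^m_i-\tilde\rho_i|\le|J|\theta^{i-m}$ and
$|r_i^l-r_i^{l+1}|\le|J|\theta^{i-l-1}$. Hence (M3) gives
\[
|\beta_j^m|\le\tfrac13,\qquad
|\beta_j^l-\beta_j^{l+1}|\le\tfrac13(1-\theta)\theta^{j-l-1}\quad(j>l).
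\]
It follows that
\[
\frac{|y_k^l-y_k^{l+1}|}{|\Pi_k|}\ge
e^{-1/3}|z_l|-\tfrac13e^{1/3}\max_{l<j<k}|z_j| .
\]
Combining this with (\ref{eq:recent}) and $e^{2/3}<2$, we find a constant
$C_1\ge1$, independent of $n$, such that
\[
|z_l|\le\tfrac23\max_{l<j<l+n}|z_j|+C_1\max_{|i|\le1}|z_{l+n+i}| .
\]
Let $\zeta=(3C_1)^{1/(n-1)}$. If $|z_j|\le H\zeta^{-j}$ for $l<j\le l+n+1$, then
$|z_l|\le H\zeta^{-l}$. So a bound of this form propagates backward from any
$n+1$ consecutive values. These values are controlled by one window and one
forward step of the model. Returning to $x_j$, we get
$\|T_{j,k}^{-1}\|\le C_n\zeta^{k-j}|\Pi_j/\Pi_k|$. Finally,
$|\Pi_k/\Pi_j|\ge e^{-C\theta^n(k-j)}d_{j,k}$ by (\ref{eq:close}).
\end{proof}

\section{The Lyapunov exponents}

\begin{proof}[Proof of Theorem 2]
Lemma~\ref{lem:echo} gives $\lambda_n^{(n)}\ge\chi-C/n$. The Jacobian
determinant of the model is, up to sign, the product (\ref{eq:det}). By (M1) and
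(\ref{eq:close}), its modulus at time $k$ differs from $d_{k-n,k}$ by a bounded
factor. Therefore $\sum_j\lambda_j^{(n)}=n\chi+O(1)$. The numbers
$\lambda_j^{(n)}-\chi+C/n$ are nonnegative and nonincreasing in $j$, and their
sum is bounded. This proves (\ref{eq:band}).

Given a tangent vector $\xi=(x_{-n+1},\dots,x_0)$, continue $x_k$ by the
linearized model. Define $\delta\rho_k$ by linearizing (\ref{eq:amp}) along
$\tilde X$, with $\delta\rho_{-n+1}=0$. Then $v_k=(x_k,\delta\rho_k)$ depends
linearly on $\xi$, solves the linearization of (\ref{eq:jit}) for $k\ge0$, and
satisfies $|v_k|\le C\max_{-n<j\le k}|x_j|$. For a weight with $w_0=1$ we have
$|v_0|+B\le C_n|\xi|$. Estimate (\ref{eq:max}) with the splitting $(\R^2,0)$
gives, for large $n$,
\begin{equation}
\|T_{0,k}\|\le C_ne^{\eta k}u_{0,k}\ \text{ in case (I)},\qquad
\|T_{0,k}\|\le C_ne^{\eta k}d_{0,k}\ \text{ in case (II)}.\label{eq:top}
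\end{equation}
As $\eta$ is arbitrary, this settles case (II). In case (I) it shows that
$\limsup\lambda_1^{(n)}\le\lambda_1$.

For the opposite inequality, take $w_k=u_{0,k}e^{-\eta k}$. Since $c\ne0$, we can
choose $\xi$ with only $x_{-1}$ and $x_0$ nonzero so that $v_0$ is a unit vector
in $E^u$. Then $|\xi|\le C$, $v_0^-=0$ and $\M\ge1$. Here $w_j\le Cw_k$ for
$j\le k$, so Lemma~\ref{lem:jit} gives $B\le Cn\theta^n\M$. For large $n$,
estimate (\ref{eq:max}) yields $|v_M^+|\ge w_M/C$ for every $M$. Hence
$\lambda_1^{(n)}\ge\lambda_1-\eta$.

Finally, take $w_k=g_{0,k}e^{\eta k}$. By Oseledets' theorem, for $\nu$-almost
every $\ii$ there is a plane of tangent vectors whose nonzero elements all have
exponent at least $\lambda_2^{(n)}$. For each $M$, this plane contains a unit
vector with $v_M^+=0$. By (\ref{eq:max}), that vector satisfies
$|v_k|\le C_nw_k$ for $k\le M$. A limit point as $M\to\infty$ satisfies this
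bound for all $k\ge0$. So $\lambda_2^{(n)}\le\int\ln g\,d\nu+\eta$ for large $n$,
and (\ref{eq:gL}) completes the proof.
\end{proof}

\section{The dimension}

Here we prove Theorem 3. We write the proof for case (I). For case (II), use
$g=|d|$, omit everything concerning $u$ and the future symbols, and skip the
last step.

Let $G$ be one of the functions $g$, $d$, $s$, $1/u$. We use two standard facts
\cite{Bowen}. The product $G_{0,k}$ varies by a bounded factor once
$i_0,\dots,i_{k-1}$ are fixed. There is an invariant probability measure, the
Gibbs measure, that gives each such word a mass comparable to
$(G_{0,k})^{t(G)}$.

For small $r>0$, cut each past at the first $m$ for which $G_{-m,0}\le r$ holds
for all sequences containing the word $i_{-m}\dots i_{-1}$. The resulting words
partition the set of pasts, and we call them \emph{$r$-words} for $G$. They
satisfy $G_{-m,0}\asymp r$ and $m\le C_0|\ln r|$, with $C_0$ independent of
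$\eta$ and $n$. Each has Gibbs mass $\asymp r^{t(G)}$, so their number is at most
$Cr^{-t(G)}$. Future $r$-words $i_0\dots i_{p-1}$ for $1/u$ are defined in the
same way.

\emph{The upper bound.} Let $\ii$ and $\ii'$ agree on $[-m,p)$. By uniform
continuity of $X$ and (\ref{eq:close}), both model trajectories stay within
$\delta$ of $X_k$ on $[-m+m_0,p-m_0]$, where $m_0$ depends only on $\delta$.
Apply Lemma~\ref{lem:comp} on this interval with
\[
w_k=g_{-m,k}e^{\eta(k+m)}+e^{\eta(p-k)}/u_{k,p},
\]
which is a weight by (\ref{eq:list}). It is at least $1/C$ at both ends, so
$|v_k|\le Cw_k$. For $m\ge n+m_0$ and $p\ge m_0$, this gives
\[
|Y(\ii)-Y(\ii')|\le C_n\bigl(g_{-m,0}e^{\eta m}+e^{\eta p}/u_{0,p}\bigr).
\]
Pairs of past and future $r$-words thus cover $\Lambda_n$ by at most
$Cr^{-t(g)-t_u}$ sets of diameter at most $C_nr^{1-C_0\eta}$. For all large $n$,
the upper box dimension is at most $(t(g)+t_u)/(1-C_0\eta)$. Let $n\to\infty$,
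then $\eta\to0$, then $L\to\infty$, and use (\ref{eq:gL}).

\emph{The lower bound $t_u+t_d$.} Fix $\eta$ and a large $n$. We claim that, for
a suitable $C_n$ and all $m,p\ge1$,
\begin{align}
|Y(\ii)-Y(\ii')|\le e^{-3\eta m}d_{-m,0}/C_n
&\ \Longrightarrow\ \ii=\ii'\text{ on }[-m,0),\label{eq:past}\\
|Y(\ii)-Y(\ii')|\le e^{-3\eta p}/(C_nu_{0,p})
&\ \Longrightarrow\ \ii=\ii'\text{ on }[0,p).\label{eq:future}
\end{align}
By Lemma~\ref{lem:echo}, there is $k_0$ such that
$\|T_{-k_0,0}^{-1}\|\le e^{2\eta k_0}/d_{-k_0,0}$ for all $\ii$. By Theorem 1 and
compactness, the past symbols and $Y(\sigma^{-k_0}\ii)$ depend continuously on
$Y(\ii)$. The model is $C^1$. Hence there is $\delta_n>0$ such that
$|Y(\ii)-Y(\ii')|\le\delta_n$ implies $\ii=\ii'$ on $[-k_0,0)$ and
\[
|Y(\sigma^{-k_0}\ii)-Y(\sigma^{-k_0}\ii')|
\le\frac{e^{3\eta k_0}}{d_{-k_0,0}}\,|Y(\ii)-Y(\ii')| .
\]
Under the hypothesis of (\ref{eq:past}) with $C_n\ge1/\delta_n$, this step can be
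repeated until the time $-m$ is reached. The proof of (\ref{eq:future}) is the
same in forward time, using (\ref{eq:top}).

Distribute the past by the Gibbs measure of $d$ and, independently, the future
by that of $1/u$. Transport this measure to $\Lambda_n$. By (\ref{eq:past}) and
(\ref{eq:future}), all points within distance $r^{1+3C_0\eta}/C_n$ of $Y(\ii)$
share its past and future $r$-words. Their total mass is at most
$Cr^{t_d+t_u}$. The mass distribution principle \cite{Falconer} gives
$\dim\Lambda_n\ge(t_d+t_u)/(1+3C_0\eta)$ for all large $n$.

\emph{The lower bound $t_u+t_s$.} This is needed only if $t_s>t_d$. Fix
$t\in(t_d,t_s)$. Call a word of length $L$ \emph{good} if
$d_{0,L}\le s_{0,L}/e$ for all sequences with this word at the positions
$0,\dots,L-1$. For any other word, $\inf(s_{0,L})^t\le e^t\sup(d_{0,L})^t$. As
$L\to\infty$, the sum of $\inf(s_{0,L})^t$ over all words tends to infinity, and
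that of $\sup(d_{0,L})^t$ tends to zero. So for some $L$ the good words carry a
probability distribution in which each has mass at most $\inf(s_{0,L})^t$.

Build the past from independent good words with this distribution. Every such
past satisfies $d_{j,k}\le Ce^{-(k-j)/L}s_{j,k}$ for $j\le k\le0$, and its last
$m$ symbols have probability at most $C(s_{-m,0})^t$. Let $\eta\le1/(2L)$. We
show that, for large $n$, for $\ii$ with such a past and for any $\ii'$,
\begin{equation}
|Y(\ii)-Y(\ii')|\le e^{-\eta m}s_{-m,0}/C_n
\ \Longrightarrow\ \ii=\ii'\text{ on }[-m,0).\label{eq:pasts}
\end{equation}

On any interval $[-M,0]$, the sequence $w_k=s_{-M,k}e^{-\eta(k+M)}$ is a weight
for $(0,\R^2)$, with constants independent of $M$. Take the corresponding
$\delta\le\delta_*$ from Lemma~\ref{lem:comp}. Suppose that the hypothesis of
(\ref{eq:pasts}) holds and its conclusion fails. Let $[-M,0]$ be the longest
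interval on which $|X_k-X'_k|\le\delta/2$. If $C_n$ is large, then $M>n$ by
Theorem 1. Also $M<m$ by (\ref{eq:sep}).

Since $M$ is maximal and $S_\tau^{-1}$ is Lipschitz on $\Lambda$, estimate
(\ref{eq:close}) gives $\M\ge|v_{-M}|\ge\delta/C$ for large $n$.
Lemma~\ref{lem:comp} gives $\M\le C(|v_0|/w_0+\kappa_n)$. Hence
$\M w_0\le C|v_0|$ for large $n$. On the other hand, $b\ne0$, so the phase
component of (\ref{eq:jit}) at $k=-1$ controls the amplitude difference at that
time. With (\ref{eq:amp}) and (\ref{eq:late}), this gives
\[
|v_0|\le C\bigl(|Y(\ii)-Y(\ii')|+|\Delta'_{-1}-\Delta_{-1}|\bigr)
\le C|Y(\ii)-Y(\ii')|+C\kappa_n\M w_0 .
\]
For large $n$ we conclude that
\[
|Y(\ii)-Y(\ii')|\ge\M w_0/C\ge\delta\,e^{-\eta m}s_{-m,0}/C ,
\]
which is a contradiction if $C_n$ is large. This proves (\ref{eq:pasts}).

Repeat the mass distribution argument with the new distribution of pasts,
$r$-words for $s$, and (\ref{eq:pasts}) in place of (\ref{eq:past}). It gives
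$\liminf\dim\Lambda_n\ge t+t_u$, and we let $t\to t_s$. The Hausdorff dimension
never exceeds the box dimensions, so Theorem 3 follows. \qed

\section{The analysis of Zaslavsky's oscillator}\label{sec:zas}

Put $h(\psi)=(q/2\pi)\sin2\pi\psi$. For (\ref{eq:zas}) we have
$P=h(\varphi-\rho)$ and $R=\rho+P$. Formulas (\ref{eq:abcd}) give $b=-h'$ and
\begin{equation}
\begin{aligned}
c&=\mu^{\varphi'-\varphi-h}
\bigl[h'(1-\rho\ln\mu)(1-R\ln\mu)-h\ln\mu\bigr],\\
d&=\mu^{\varphi'-\varphi-h}\bigl[1-h'(1-R\ln\mu)\bigr].
\end{aligned}\label{eq:zascd}
\end{equation}
In both examples the symbols are $0$ and $1$.

\begin{proof}[Proof of Theorem 4(a)]
The origin is fixed by $S_1$ on the cylinder, with derivative
\[
A=\begin{pmatrix}a&b\\c&d\end{pmatrix}
=\begin{pmatrix}1+q&-q\\ \mu q&\mu(1-q)\end{pmatrix}.
\]
For our $q$ we have $d=-a=d_*$ and $\det A=\mu$, so $A^2=-\mu I$. The range of
$\mu$ is exactly the one in which $\sqrt\mu<d_*<1$. Let $e_1=(1,0)$, and declare
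the basis $e_1$, $Ae_1/\sqrt\mu$ orthonormal. Then $A$ is $\sqrt\mu$ times a
rotation.

On the ball of radius $2\epsilon/(1-\sqrt\mu)$ we have
$S_{1+i\epsilon}(X)=AX+i\epsilon e_1+O(\epsilon^2)$, with derivative
$A+O(\epsilon)$. Both maps send the ball into itself and multiply distances by
$\sqrt\mu+O(\epsilon)$. Their attractor consists of the points
\[
X(\ii)=\epsilon\sum_{j\ge0}i_{-1-j}A^je_1+O(\epsilon^2).
\]
In the chosen basis, the first coordinate of the sum is
$\sum_j i_{-1-2j}(-\mu)^j$. For two sequences with different $i_{-1}$, these
coordinates differ by at least $1-\mu/(1-\mu)>0$. So for small $\epsilon$ the two
halves of $\Lambda$ are disjoint, and $X$ determines the past. Since
$\sqrt\mu<d_*$, condition (II) holds. The exponents tend to $\ln\sqrt\mu$. For
two maps with disjoint pieces and contraction ratios in $[r_-,r_+]$, the
dimension lies between $\ln2/|\ln r_-|$ and $\ln2/|\ln r_+|$ \cite{Falconer}.
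This gives the limit of $\dim\Lambda$.

At $(\varphi,\varphi',\rho)=(0,1,0)$ the pause equals one, $b,c\ne0$ and
$d=d_*$. Fix $\theta\in(d_*,1)$. Choose a short symmetric interval $J$, then a
small neighborhood $U$ of $(0,1)$, and then a small $\epsilon$. Conditions
(M1)--(M3) hold, the last because $|J|$ is small. Finally $d\to d_*$ uniformly on
$\Sigma$ as $\epsilon\to0$. This gives the limits of $\chi$ and $t_d$, and
Theorem 3 applies.
\end{proof}

For $1/3<\mu<1$ and $\epsilon=0$, the same matrix has $d_*>1$ and
$|bc|=\mu q^2>4/3$. The model of order one has the multiplier $-d_*$. For
$n\ge2$, the product of the multipliers has modulus $|bc|\,d_*^{\,n-2}>1$ by
(\ref{eq:det}). So the locked state is unstable at every order, as stated in the
main text.

\begin{proof}[Proof of Theorem 4(b)]
We construct the horseshoe by continuation from the anti-integrable limit
\cite{AA}. Put $\mu_\tau=\mu^\tau=d_*/q$, $\alpha=q\psi$, $V=q\rho$ and
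$\hat h(\alpha)=h(\alpha/q)$. On bounded sets,
$\hat h(\alpha)=\alpha+O(q^{-2})$ in $C^1$. If the angle makes $\tau+i_k$ full
turns after the $k$-th pulse, then
\[
\alpha_{k+1}=\alpha_k+(1-\mu_\tau)\bigl(V_k+q\hat h(\alpha_k)\bigr)-qi_k,\qquad
V_{k+1}=\mu_\tau V_k+d_*\hat h(\alpha_k).
\]
For bounded sequences this is equivalent to
\[
\hat h(\alpha_k)=\frac{i_k+(\alpha_{k+1}-\alpha_k)/q}{1-\mu_\tau}-\frac{V_k}{q},
\qquad V_k=d_*\sum_{j\ge0}\mu_\tau^{\,j}\,\hat h(\alpha_{k-1-j}).
\]
After inverting $\hat h$, this is a contraction on the set
$\sup_k|\alpha_k|\le2$, with constant $O(1/q)$. Its fixed point is continuous in
$\ii$ and satisfies $\alpha_k=i_k+O(1/q)$, $V_k=d_*i_{k-1}+O(1/q)$. The
resulting map $X$ is one-to-one, because $X_k$ determines $i_k$ and $S_\tau$ is
invertible.

In the coordinates $(\alpha,V)$, the derivative along these trajectories is
\[
\begin{pmatrix}q(1+o(1))&1-\mu_\tau\\ d_*(1+o(1))&\mu_\tau\end{pmatrix},
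\]
with determinant exactly $\mu_\tau$. It maps the cone
$|\delta V|\le|\delta\alpha|$ strictly into itself and stretches $\delta\alpha$
there by $q(1+o(1))$. So $\Lambda$ is hyperbolic, with expansion rate
$q(1+o(1))$ and contraction rate $d_*q^{-2}(1+o(1))$. Hence $t_u,t_s\to0$.

Let $J$ be the interval $|q\rho|\le4/(1-d_*)$. Let $U$ consist of the integer
shifts of the pairs with $|q\varphi|\le3$ and $|q(\varphi'-\tau-i)|\le3$,
$i\in\{0,1\}$. Note that $\ln\mu\to0$. Uniformly on $U\times J$,
\[
h=q(\varphi-\rho)+o(1),\qquad h'=q(1+o(1)),\qquad h''=O(1),\qquad
\mu^{\varphi'-\varphi-h}=\frac{d_*}{q}(1+o(1)).
\]
The map (\ref{eq:amp}) becomes $q\rho\mapsto d_*q(\varphi-\rho)+o(1)$, which
takes values in $J$. The pause is $\tau+O(1)>0$. By (\ref{eq:zascd}),
$b/q\to-1$, $c\to d_*$ and $d\to-d_*$. So (M1) and (M2) hold with
$\theta=(1+d_*)/2$. Differentiating (\ref{eq:zascd}) shows that
$\partial_\rho\ln|c|$ and $\partial_\rho\ln|d|$ are $O(q|\ln\mu|+1/q)$. Since
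$|J|=O(1/q)$, condition (M3) holds for large $q$. Finally
$t_d\to\ln2/|\ln d_*|$, and (\ref{eq:main}) completes the proof.
\end{proof}

\end{document}
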